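# Tight Worst-Case Kernel Stability Bounds for SVMs with Matérn, Gaussian and Graph Laplacian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with an $m\times m$ kernel matrix that has spectral error $\epsilon m$ changes the predictions of kernel ridge regression by $O(\epsilon)$. For SVMs, the known general bounds involve a fourth root or a square root of the error. This paper determines the worst-case change, over all samples and up to constant factors, for several families of kernels. It treats SVMs without offset, with a trade-off parameter $C_0$ above a kernel-dependent threshold and $\epsilon\le C_0^{-2}$.

For every normalized kernel, the order of the change lies between $C_0\epsilon^{2/3}$ and $C_0\epsilon^{1/2}$. Regularized graph Laplacian kernels attain the first order, and all Gaussian mixtures in dimension at least three attain the second. We find the order for every Matérn kernel in every dimension, for both spectral and entrywise errors, and all intermediate exponents occur. For the Laplace kernel with spectral error, the order is $C_0\epsilon^{2/3}$ on the line, $C_0\sqrt{\epsilon/\log(1/\epsilon)}$ in the plane, and $C_0\sqrt\epsilon$ in higher dimensions.

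## 1 Introduction

Kernel methods are often trained with a surrogate $\mathbf K'$ of the kernel matrix $\mathbf K$, obtained for example by the Nyström method (Williams and Seeger, 2000) or from random features (Rahimi and Recht, 2007). Cortes, Mohri and Talwalkar (2010) bounded the effect of this substitution on the value of the hypothesis at any point. Their bound for kernel ridge regression (KRR) is linear in $\epsilon=\|\mathbf K'-\mathbf K\|_2/m$. Their bound for support vector machines (SVMs) has leading term $\|\mathbf K'-\mathbf K\|_2^{1/4}$, a gap that they attributed to the loss function. How far can the SVM bound be improved, and does the answer depend on the kernel?

Several later papers bear on this question. Sutherland and Schneider (2015) extended the fourth-root bound to approximations that are also used at testing time. Christmann *et al.* (2018) proved linear bounds for differentiable losses, which excludes the hinge loss. The closest result is that of Köhler and Christmann (2022), who obtained the square root of the largest entrywise error for all bounded kernels and all convex Lipschitz losses. Recent analyses of noisy kernels assume that the active set does not change (Miroszewski, 2026) or add a ridge to the dual problem (Govender and Sinayskiy, 2026). We know of no earlier bound for the hinge loss that improves on the square root uniformly over samples and perturbations.

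We give upper and lower bounds that match for a fixed kernel. No nonzero kernel admits an exponent above $2/3$ in the spectral error, so the gap between SVMs and KRR is real. The square root is optimal for every Gaussian mixture in dimension $d\ge3$, however rough the kernel. It can be improved for regularized Laplacian kernels on arbitrary graphs, and for Matérn kernels of Sobolev order $s\le3/2$, which exist in dimensions one and two. Our main result is the complete answer for the Matérn family, shown in Table 1.

| Sobolev order $s>d/2$ | $\Vert\mathbf K'-\mathbf K\Vert_2\le\epsilon m$ | Entrywise error $\le\epsilon$ |
|---|---|---|
| $s\le1$ | $\epsilon^{2/3}$ | $\epsilon$ |
| $1<s\le5/4$ | $\epsilon^{2/3}$ | $\epsilon^{1/(2s-1)}$ |
| $5/4<s<3/2$ | $\epsilon^{1/(2s-1)}$ | $\epsilon^{1/(2s-1)}$ |
| $s=3/2$ | $\sqrt{\epsilon/\log(1/\epsilon)}$ | $\sqrt{\epsilon/\log(1/\epsilon)}$ |
| $s>3/2$ | $\sqrt\epsilon$ | $\sqrt\epsilon$ |

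Table 1: Worst-case change of an SVM prediction, divided by $C_0$, for a Matérn kernel on $\mathbb R^d$. Each entry is tight up to kernel-dependent constants when $C_0$ is large enough and $\epsilon\le C_0^{-2}$ (Theorem 3).

Section 2 develops the bounds that apply to general kernels and treats graph kernels. Section 3 applies them to radial kernels and discusses approximation at testing time and the Nyström method. The appendix proves an auxiliary integral inequality.

## 2 Kernel Stability of SVMs

Let $K$ be a positive semidefinite kernel on a set $X$, *normalized* so that $\max_xK(x,x)=1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and let $\Phi(x)=K(x,\cdot)$. Given points $(x_i,y_i)\in X\times\{-1,+1\}$, $i=1,\dots,m$, the SVM without offset solves

$$\min_{w\in\mathcal H}\ \frac12\|w\|^2+\frac{C_0}m\sum_{i=1}^m\max\big(0,1-y_i\langle w,\Phi(x_i)\rangle\big).\tag{1}$$

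A vector $\boldsymbol\beta$ with $\beta_i=y_i\alpha_i$ and $0\le\alpha_i\le C_0/m$ is a dual solution if and only if

$$\alpha_i=C_0/m\ \text{ when }y_i(\mathbf K\boldsymbol\beta)_i<1,\qquad\alpha_i=0\ \text{ when }y_i(\mathbf K\boldsymbol\beta)_i>1.\tag{2}$$

Let $\boldsymbol\beta'$ be a dual solution for a symmetric positive semidefinite (SPSD) matrix $\mathbf K'$. As in Cortes *et al.* (2010), predictions use the exact kernel, so the two hypotheses are

$$h=\sum_i\beta_i\Phi(x_i),\qquad h'=\sum_i\beta'_i\Phi(x_i).$$

We define $\omega_2(\epsilon)$ as the supremum of $|h'(x)-h(x)|$ over all samples of all sizes $m$, all SPSD matrices with $\|\mathbf K'-\mathbf K\|_2\le\epsilon m$, all dual solutions, and all $x\in X$. The quantity $\omega_{\max}(\epsilon)$ is defined in the same way under the constraint $\max_{ij}|\mathbf K'_{ij}-\mathbf K_{ij}|\le\epsilon$. Thus $\omega_{\max}\le\omega_2$.

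The letter $c$ denotes positive constants that depend only on $K$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

### 2.1 Upper bounds

We first bound the change in the SVM prediction using the solution of a linear equation. Fix $\epsilon>0$ and set

$$\boldsymbol\xi=(\mathbf K'-\mathbf K)\boldsymbol\beta',\qquad\tau_i=\max(\epsilon,|\xi_i|/C_0).$$

Since $|\beta_i'|\le C_0/m$, the entrywise constraint gives $\tau_i=\epsilon$ for all $i$, and the spectral constraint gives

$$\frac1m\sum_i\tau_i^2\le2\epsilon^2.\tag{3}$$

**Lemma 1.** *For every $x\in X$, there exist weights $v_i\ge0$, a set $I$ of indices on which $v_i=1/(m\tau_i)$, and a function $g\in\mathcal H$ with $\|g\|\le1$ such that, writing $g_i=g(x_i)$,*

$$g=\Phi(x)-\sum_iv_ig_i\Phi(x_i)\qquad\text{and}\qquad|h'(x)-h(x)|\le\frac{2C_0}m\sum_{i\in I}|g_i|.\tag{4}$$

*Proof.* Let $\boldsymbol\gamma=\boldsymbol\beta'-\boldsymbol\beta$, $f=h'-h$ and $f_i=f(x_i)$. Then $|\gamma_i|\le C_0/m$ and $(\mathbf K'\boldsymbol\beta'-\mathbf K\boldsymbol\beta)_i=f_i+\xi_i$. By (2), a strictly larger margin cannot come with a larger $\alpha_i$. Hence $\gamma_i(f_i+\xi_i)\le0$.

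Let $I=\{i:|f_i|\le C_0\tau_i\}$, and set $v_i=1/(m\tau_i)$ on $I$. Outside $I$ we have $|f_i|>|\xi_i|$, so $\gamma_if_i\le0$, and we set $v_i=-\gamma_i/f_i\ge0$. The numbers $\eta_i=\gamma_i+v_if_i$ vanish outside $I$ and satisfy $|\eta_i|\le2C_0/m$ on $I$.

The operator $Tw=w+\sum_iv_iw(x_i)\Phi(x_i)$ on $\mathcal H$ is self-adjoint and dominates the identity. It satisfies $Tf=\sum_i\eta_i\Phi(x_i)$. The function $g=T^{-1}\Phi(x)$ therefore has norm at most $1$, and

$$f(x)=\langle f,Tg\rangle=\langle Tf,g\rangle=\sum_{i\in I}\eta_ig_i.\qquad\square$$

To bound the values $g_i$, we test the equation in (4) against a nonlinear function of $g$, a standard device for elliptic equations. For an odd, continuous, nondecreasing function $\psi$ and a finite expansion $g=\sum_ja_j\Phi(z_j)$, let

$$Q_\psi(g)=\sum_ja_j\,\psi(g(z_j)).$$

For $1<p\le2$, let $\psi_p(a)=|a|^{p-1}\operatorname{sgn}a$. We call $K$ *$p$-positive* if $Q_{\psi_p}\ge0$ for every finite expansion. This is a finite form of the classical notion of $L^p$-accretivity, applied to the inverse of the kernel (see Cialdea and Maz'ya, 2014). Every kernel is $2$-positive, since $Q_{\psi_2}(g)=\|g\|^2$.

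For the expansion in (4), we have $Q_\psi(g)=\psi(g(x))-\sum_iv_ig_i\psi(g_i)$. The terms of the sum are nonnegative and $|g|\le1$ everywhere, so

$$\frac1m\sum_{i\in I}\frac{g_i\psi(g_i)}{\tau_i}\le\psi(1)-Q_\psi(g).\tag{5}$$

**Proposition 1.** *If $K$ is $p$-positive, then for all $C_0>0$ and $\epsilon>0$,*

$$\omega_{\max}(\epsilon)\le2C_0\epsilon^{1/p},\qquad\omega_2(\epsilon)\le3C_0\epsilon^{\min(1/p,\,2/3)}.$$

*Proof.* Since $|g_i|\le1$, inequality (5) gives $\frac1m\sum_{i\in I}|g_i|^q/\tau_i\le1$ for every $q\ge p$. By Hölder's inequality,

$$\frac1m\sum_{i\in I}|g_i|\le\Big(\frac1m\sum_i\tau_i^{1/(q-1)}\Big)^{(q-1)/q}.$$

In the entrywise case, take $q=p$. The right-hand side then equals $\epsilon^{1/p}$. In the spectral case, take $q=\max(p,3/2)$. Then $1/(q-1)\le2$, and by (3) the right-hand side is at most $(\sqrt2\epsilon)^{1/q}\le2^{1/3}\epsilon^{1/q}$. Both claims now follow from (4). □

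The case $p=2$ is a square-root bound of the kind already known. Any smaller $p$ improves the exponent.

### 2.2 Lower bounds

Our examples use rank-one perturbations and are most easily described by distributions. A *configuration* consists of finitely many groups. Group $j$ has:

- a mass $q_j>0$, with $\sum_jq_j=1$, a label $y_j$, and a real number $u_j$;
- a distribution $P_j$ on $X$, with mean embedding $\bar\Phi_j=\mathbb E_{x\sim P_j}\Phi(x)$;
- two coefficients $A_j,A_j'\in[0,C_0q_j]$.

Each $P_j$ will be a point mass or, for a continuous kernel, the uniform distribution on a sphere. Set

$$\bar h=\sum_jy_jA_j\bar\Phi_j,\qquad\bar h'=\sum_jy_jA'_j\bar\Phi_j,\qquad B=\sum_jy_jA'_ju_j.$$

A point $x$ of group $j$ has *margin* $y_j\bar h(x)$ and *perturbed margin* $y_j(\bar h'(x)+Bu_j)$. The configuration is *admissible* if the analogue of (2) holds at every such point. That is, $A_j=C_0q_j$ when the margin is below $1$, $A_j=0$ when it is above $1$, and the same holds for $A_j'$ and the perturbed margin.

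The next lemma is an instance of the usual convergence argument for SVMs (Steinwart and Christmann, 2008).

**Lemma 2.** *Consider an admissible configuration and a point $x\in X$. If $\max_ju_j^2\le\epsilon$, then $\omega_{\max}(\epsilon)\ge|\bar h'(x)-\bar h(x)|$. If $\sum_jq_ju_j^2<\epsilon$, then $\omega_2(\epsilon)\ge|\bar h'(x)-\bar h(x)|$.*

*Proof.* Draw $m$ independent labeled points from the mixture, and let $j(i)$ be the group of point $i$. Put $\mathbf u=(u_{j(i)})_{i\le m}$ and $\mathbf K'=\mathbf K+\mathbf u\mathbf u^\top$. This is the Gram matrix of the vectors $\Phi_i'=(\Phi(x_i),u_{j(i)})$ in $\mathcal H\oplus\mathbb R$. The hypothesis $h'$ is the first component of the solution of (1) with these features.

By admissibility, the vector

$$(\bar h',B)-\frac1m\sum_i\frac{A'_{j(i)}}{q_{j(i)}}\,y_{j(i)}\Phi_i'$$

is a subgradient of that objective at $(\bar h',B)$. It is an average of bounded, independent, centered vectors, so it tends to $0$ in probability as $m\to\infty$. The objective is $1$-strongly convex, so the norm of this subgradient bounds the distance to the minimizer. Hence $h'\to\bar h'$ in probability, and in the same way $h\to\bar h$.

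Finally, the entries of $\mathbf u\mathbf u^\top$ are at most $\max_ju_j^2$ in absolute value, and $\|\mathbf u\mathbf u^\top\|_2/m\to\sum_jq_ju_j^2$. □

**Proposition 2.** *For every normalized kernel, all $C_0\ge8$ and all $0<\epsilon\le C_0^{-2}$,*

$$\omega_{\max}(\epsilon)\ge C_0\epsilon/8,\qquad\omega_2(\epsilon)\ge C_0\epsilon^{2/3}/4.$$

*Proof.* We place all groups at one point $z$ with $K(z,z)=1$.

For the first bound, take a negative group of mass $1/4$ with $u_-=0$ and $A_-=A_-'=C_0/4$. Take a positive group of mass $3/4$ with

$$u_+=\sqrt\epsilon,\qquad A_+=1+C_0/4,\qquad A_+'=A_+/(1+\epsilon).$$

Then $\bar h(z)=1$ and $\bar h'(z)=1-\epsilon A_+'\ge0$. Both margins of the positive group equal $1$, and both margins of the negative group are at most $0$. The configuration is therefore admissible, and the prediction changes by $\epsilon A_+'\ge C_0\epsilon/8$.

For the second bound, let $q=(\epsilon/2)^{2/3}\le1/4$ and $t=C_0q/2\le1$. Take a positive group of mass $q$ with $u_0=q^{1/4}$, $A_0=t$ and $A_0'=0$. Add two groups with labels $\pm1$, whose masses $q_\pm>0$ solve

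$$q_++q_-=1-q,\qquad C_0(q_+-q_-)=1-t.$$

For these two groups, set $u_\pm=\pm q^{3/4}$ and $A_\pm=A_\pm'=C_0q_\pm$.

Then $\bar h(z)=1$, $\bar h'(z)=1-t$ and $B=C_0(1-q)q^{3/4}$. The perturbed margin of the first group is $1-t+C_0(1-q)q\ge1$. Those of the other two groups are

$$\pm(1-t)+C_0(1-q)q^{3/2}\le(1-t)+t=1.$$

The configuration is admissible, and $\sum_jq_ju_j^2<2q^{3/2}=\epsilon$. The prediction changes by $t\ge C_0\epsilon^{2/3}/4$. □

Thus no kernel gives SVMs the linear dependence on $\|\mathbf K'-\mathbf K\|_2/m$ that holds for KRR.

### 2.3 Graph Laplacian kernels

The bounds of Proposition 2 are attained. Let $\mathbf L$ be the Laplacian of a finite graph with weights $w_{ij}\ge0$. A *regularized Laplacian kernel* on its vertices is the normalized multiple of $(\mathbf L+\lambda\mathbf I)^{-1}$, for some $\lambda>0$.

**Theorem 1.** *Let $C_0\ge8$ and $0<\epsilon\le C_0^{-2}$. Every normalized kernel satisfies*

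$$\tfrac14C_0\epsilon^{2/3}\le\omega_2(\epsilon)\le3C_0\epsilon^{1/2},\qquad\tfrac18C_0\epsilon\le\omega_{\max}(\epsilon)\le2C_0\epsilon^{1/2}.$$

*Every regularized Laplacian kernel satisfies $\omega_2(\epsilon)\le3C_0\epsilon^{2/3}$ and $\omega_{\max}(\epsilon)\le2C_0\epsilon$.*

*Proof.* The first statement combines Proposition 1 for $p=2$ with Proposition 2.

For a regularized Laplacian kernel, a function with vertex values $\mathbf g$ has as coefficient vector a positive multiple of $(\mathbf L+\lambda\mathbf I)\mathbf g$. Hence $Q_\psi(g)$ is a positive multiple of

$$\sum_{i<j}w_{ij}(g_i-g_j)\big(\psi(g_i)-\psi(g_j)\big)+\lambda\sum_ig_i\psi(g_i)\ge0.$$

The kernel is thus $p$-positive for all $p\in(1,2]$, and we let $p\to1$ in Proposition 1. □

## 3 Application to Radial Kernels

We now take $X=\mathbb R^d$. A *Gaussian mixture* is a kernel $K(x,x')=k(|x-x'|)$ with

$$k(r)=\int e^{-tr^2}\,\pi(dt),$$

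where $\pi$ is a probability measure on $(0,\infty)$. By Schoenberg (1938), these are the normalized continuous radial kernels that vanish at infinity and are positive semidefinite in every dimension. They include the Gaussian, Laplace, Matérn and rational quadratic kernels.

### 3.1 Gaussian mixtures

The next construction places support vectors on two concentric spheres at distance $\delta$. A small perturbation transfers dual weight from one sphere to the other, which changes the prediction at the center by order $C_0\delta$. The size of the perturbation needed is governed by

$$\rho(\delta)=\delta^2+\int\min(1,t\delta^2)\,(1+t)^{(1-d)/2}\,\pi(dt).\tag{6}$$

**Proposition 3.** *Let $K$ be a Gaussian mixture with $\rho(\delta)=o(\delta)$ as $\delta\to0$. There are positive constants $C_K,c_1,c_2,\delta_0$, depending only on $K$, such that*

$$\omega_{\max}(\epsilon)\ge c_2C_0\delta$$

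*whenever $C_0\ge C_K$, $0<\delta\le\delta_0$ and $c_1\rho(\delta)\le\epsilon\le1/C_0$.*

*Proof.* Let $\theta,\theta'$ be independent uniform unit vectors, which for $d=1$ are random signs. Put $\mu_r=\mathbb E\,\Phi(r\theta)$ and $D(r)=\|\mu_r\|^2$. Each $\mu_r$ is a radial function, and a radial $f\in\mathcal H$ takes the value $\langle f,\mu_r\rangle$ on the sphere of radius $r$. With $N(v)=\mathbb E\,e^{-v|\theta-\theta'|^2}$,

$$\langle\mu_r,\mu_{r'}\rangle=\int e^{-t(r-r')^2}N(trr')\,\pi(dt).\tag{7}$$

*Choice of the radius.* The functions $k$ and $D$ are continuous and equal $1$ at $0$. On $(0,\infty)$ they are smooth and have negative derivatives. Since $|\theta-\theta'|^2$ is not constant and has mean $2$, Jensen's inequality gives

$$D(r)>\int e^{-2tr^2}\pi(dt)\ge k(r)^2\qquad(r>0).$$

By the mean value theorem, we can fix $r>0$ with $(D-k^2)'(r)>0$. The ratio $\ell=D'(r)/k'(r)$ then satisfies

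$$0<\ell<2k(r),\qquad\ell\,k(r)<2D(r).\tag{8}$$

We write $\bar r=r+\delta$, with $\delta$ small.

*Distance between the two embeddings.* By (7), $\|\mu_{\bar r}-\mu_r\|^2$ is the integral with respect to $\pi$ of

$$\big[N(tr^2)+N(t\bar r^2)-2N(tr\bar r)\big]+2\big(1-e^{-t\delta^2}\big)N(tr\bar r).$$

The bracket is a second difference of $v\mapsto N(e^v)$ with step $\log(\bar r/r)\le\delta/r$. The second derivative of this function is bounded by $\sup_{z\ge0}|z^2-z|e^{-z}\le1$, so the bracket is at most $\delta^2/r^2$. Moreover, $\Pr(|\theta-\theta'|\le\eta)\le c\eta^{d-1}$, which gives $N(v)\le c(1+v)^{(1-d)/2}$. Therefore

$$\|\mu_{\bar r}-\mu_r\|^2\le c_1\rho(\delta)=o(\delta).\tag{9}$$

*The exact hypothesis.* Let $\ell_\delta=(D(r)-D(\bar r))/(k(r)-k(\bar r))$, which tends to $\ell$ as $\delta\to0$. By this choice, $\mu_r+\mu_{\bar r}-\ell_\delta\mu_0$ takes the same value on both spheres. That value tends to $2D(r)-\ell k(r)$, and the value at the origin tends to $2k(r)-\ell$. Both limits are positive by (8). Rescaling, we obtain

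$$\bar h=a\mu_r+a\mu_{\bar r}-b\mu_0,$$

with $\bar h=1$ on both spheres and $\bar h(0)>0$. The numbers $a$ and $b$ have finite positive limits as $\delta\to0$.

*The direction of the change.* Let $e=\mu_{\bar r}-\lambda\mu_r$, where $\lambda=\langle\mu_{\bar r},\mu_r\rangle/D(r)$. Since $e$ is orthogonal to $\mu_r$, it vanishes on the inner sphere and equals $\|e\|^2$ on the outer one. Also $\|e\|^2\le\|\mu_{\bar r}-\mu_r\|^2\le\epsilon$. By (9),

$$\lambda=\frac{D(r)+D(\bar r)-\|\mu_{\bar r}-\mu_r\|^2}{2D(r)}=1+\frac{D'(r)}{2D(r)}\,\delta+o(\delta).$$

Together with (8) and $k'(r)<0$, this gives, for small $\delta$,

$$e(0)=k(\bar r)-\lambda k(r)=k'(r)\Big(1-\frac{\ell k(r)}{2D(r)}\Big)\delta+o(\delta)\le-c\delta.\tag{10}$$

*The configuration.* Choose $\delta_0$ and $C_K$ so that the preceding statements hold, $0<\lambda\le4/3$, and $a+b\le C_0/8$. Let $M=a/2+C_0/8$, and take the following four groups.

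| Location | Label | Mass | $u_j$ | $A_j$ | $A_j'$ |
|---|---|---|---|---|---|
| origin | $-1$ | $b/C_0$ | $0$ | $b$ | $b$ |
| inner sphere | $+1$ | $3/8-b/C_0$ | $0$ | $a$ | $a+\lambda M$ |
| outer sphere | $+1$ | $3/8$ | $\Vert e\Vert$ | $2M$ | $M$ |
| outer sphere | $-1$ | $1/4$ | $0$ | $C_0/4$ | $C_0/4$ |

The coefficients lie in $[0,C_0q_j]$, because $2M\le3C_0/8$ and $a+\lambda M\le a+C_0/4\le3C_0/8-b$. They yield the function $\bar h$ above, together with $\bar h'=\bar h-Me$ and $B=M\|e\|$.

Both positive groups have margin and perturbed margin exactly $1$. Both negative groups have maximal coefficients and negative margins, since $\bar h'(0)>\bar h(0)>0$ and $M\|e\|^2<1$. The configuration is therefore admissible. By (10), $\bar h'(0)-\bar h(0)\ge cC_0\delta/8$, and Lemma 2 completes the proof. □

**Theorem 2.** *Let $K$ be a Gaussian mixture on $\mathbb R^d$ with $\int(1+t)^{(3-d)/2}\pi(dt)<\infty$. There is a constant $C_K$ such that, for $C_0\ge C_K$ and $0<\epsilon\le C_0^{-2}$,*

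$$\omega_2(\epsilon)\asymp\omega_{\max}(\epsilon)\asymp C_0\sqrt\epsilon.$$

*The assumption holds for the Gaussian kernel in every dimension, and for every Gaussian mixture when $d\ge3$.*

*Proof.* The assumption gives $\rho(\delta)\le c\delta^2$, so Proposition 3 applies with $\delta$ a small multiple of $\sqrt\epsilon$. The upper bounds are those of Proposition 1 for $p=2$. □

### 3.2 Matérn kernels

The Matérn kernel of Sobolev order $s>d/2$ is the normalized translation-invariant kernel whose Fourier transform is proportional to $(1+|\zeta|^2)^{-s}$. Its usual smoothness parameter is $\nu=s-d/2$, and the Laplace kernel $e^{-|x-x'|}$ has $s=(d+1)/2$. Changing the bandwidth only rescales $X$, so it does not affect $\omega_2$ or $\omega_{\max}$. The identity $(1+|\zeta|^2)^{-s}=c\int_0^\infty v^{s-1}e^{-v(1+|\zeta|^2)}dv$ shows that the kernel is a Gaussian mixture with

$$\pi(dt)=c\,t^{d/2-s-1}e^{-1/(4t)}\,dt.\tag{11}$$

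To match Proposition 3, we need lower bounds on $Q_\psi$. For $s\le1$, they follow from the classical positivity of Markov generators (Stroock, 1984; Varopoulos, 1985). For $s>1$, we use Lemma 3 of the appendix. The critical order $s=3/2$ is also the one at which $f\mapsto|f|$ ceases to be bounded on the Sobolev space $H^s$ (Bourdaud and Meyer, 1991; see also Musina and Nazarov, 2017). At this order we use the test function

$$\psi_*(a)=\int_0^a\log(1+v^{-2})\,dv.$$

**Proposition 4.** *Let $K$ be the Matérn kernel of order $s>d/2$.*

1. *If $s\le1$, then $K$ is $p$-positive for all $p\in(1,2]$.*
2. *If $1<s<3/2$, then $K$ is $(2s-1)$-positive.*
3. *If $s=3/2$, then $Q_{\psi_*}(g)\ge-c\|g\|^3$ for every finite expansion $g$.*

*Proof.* We begin with two reductions. First, $Q_\psi(g)$ is continuous under pointwise convergence of $\psi$. We may therefore replace the test function by its convolution $\psi$ with an even, smooth, compactly supported probability density $\varphi$, provided that our bounds do not depend on $\varphi$. This $\psi$ is odd, nondecreasing and smooth, and its derivatives of all positive orders are bounded.

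Second, let $g=\sum_ja_j\Phi(z_j)$ and $g_n=g*\chi_n$, where the $\chi_n$ are standard mollifiers on $\mathbb R^d$. Then $g_n$ is a Schwartz function, $\|g_n\|\le\|g\|$, and $g_n\to g$ uniformly. Also $(1-\Delta)^sg_n=c\sum_ja_j\chi_n(\cdot-z_j)$, so

$$\int\psi(g_n)\,(1-\Delta)^sg_n\longrightarrow c\,Q_\psi(g).$$

It thus suffices to bound $\int\psi(g)(1-\Delta)^sg$ from below for real Schwartz functions $g$.

Let $\Psi(a)=\int_0^a\psi$. By the convexity of $\Psi$, for every $z\in\mathbb R^d$,

$$\int\psi(g)\,\big(g-g(\cdot+z)\big)\ge\int\Psi(g)-\int\Psi\big(g(\cdot+z)\big)=0.$$

We also have $\int\psi(g)g\ge0$. The heat semigroup is an average of translations, so $\int\psi(g)(1-e^{-v(r-\Delta)})g\ge0$ for all $v,r\ge0$. Integrating against $v^{-1-\sigma}dv$ gives

$$\int\psi(g)\,(r-\Delta)^\sigma g\ge0\tag{12}$$

for $0<\sigma<1$. For $\sigma=1$, the same inequality follows by integration by parts. This proves the first statement.

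For $1<s\le3/2$, we use the decomposition

$$(1-\Delta)^s=(-\Delta)^s+s\int_0^1(r-\Delta)^{s-1}dr.$$

Let $\Lambda$ be the operator on the real line with Fourier multiplier $|\zeta|^{2s-2}$. Inequality (12) and Lemma 3 give

$$\int\psi(g)\,(1-\Delta)^sg\ge\frac1{2s-1}\int|\nabla g|^{2s}\,(\Lambda\psi')(g).\tag{13}$$

Suppose that $s<3/2$ and $p=2s-1$. The Fourier transform of $\psi_p'(a)=(p-1)|a|^{2s-3}$ is a positive multiple of $|\zeta|^{2-2s}$. Hence $\Lambda\psi'=c\varphi\ge0$, which proves the second statement.

Suppose that $s=3/2$, so that $d\le2$. The Fourier transform of $\psi_*'$ is $2\pi(1-e^{-|\zeta|})/|\zeta|$. Hence

$$\Lambda\psi'=2\pi\varphi-\varphi*\frac2{1+a^2}\ge-2.$$

The right-hand side of (13) is then at least $-\int|\nabla g|^3$. The norm of $\mathcal H$ is a multiple of that of $H^{3/2}$, so the Sobolev embedding $H^{1/2}(\mathbb R^d)\subset L^3(\mathbb R^d)$ gives $\int|\nabla g|^3\le c\|g\|^3$. □

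Combining this result with the earlier bounds settles the whole family.

**Theorem 3.** *Let $K$ be the Matérn kernel of order $s>d/2$ on $\mathbb R^d$, and let*

$$\phi_s(\epsilon)=\begin{cases}\epsilon&s\le1,\\ \epsilon^{1/(2s-1)}&1<s<3/2,\\ \sqrt{\epsilon/\log(1/\epsilon)}&s=3/2,\\ \sqrt\epsilon&s>3/2.\end{cases}$$

*There is a constant $C_K\ge8$ such that, for $C_0\ge C_K$ and $0<\epsilon\le C_0^{-2}$,*

$$\omega_{\max}(\epsilon)\asymp C_0\,\phi_s(\epsilon),\qquad\omega_2(\epsilon)\asymp C_0\max\big(\phi_s(\epsilon),\epsilon^{2/3}\big).$$

*The upper bounds hold for all $C_0>0$ and $0<\epsilon\le1/2$.*

*Proof. Upper bounds.* For $s\ne3/2$, we apply Proposition 1. We take $p=2$ if $s>3/2$. By Proposition 4, we may take $p=2s-1$ if $1<s<3/2$, and let $p\to1$ if $s\le1$.

For $s=3/2$, it suffices to bound $\omega_2$. Since $\psi_*'$ decreases on $(0,\infty)$, we have $a\psi_*(a)\ge a^2\log(1+a^{-2})$. Inequality (5), Proposition 4 and $\|g\|\le1$ give

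$$\frac1m\sum_{i\in I}\frac{g_i^2\log(1+g_i^{-2})}{\tau_i}\le c,$$

where terms with $g_i=0$ are read as $0$. Let $I_1$ consist of the indices in $I$ with $|g_i|\le\epsilon^{1/4}$, and let $I_2=I\setminus I_1$.

On $I_1$, the logarithm is at least $\frac12\log(1/\epsilon)$. By the Cauchy–Schwarz inequality and (3),

$$\frac1m\sum_{I_1}|g_i|\le\Big(\frac1m\sum_{I_1}\frac{g_i^2}{\tau_i}\Big)^{1/2}\Big(\frac1m\sum_i\tau_i\Big)^{1/2}\le c\sqrt{\frac\epsilon{\log(1/\epsilon)}}.$$

On $I_2$, the logarithm is at least $\log2$, and $|g_i|\le\epsilon^{-1/12}|g_i|^{4/3}$. By Hölder's inequality and (3),

$$\frac1m\sum_{I_2}|g_i|\le\epsilon^{-1/12}\Big(\frac1m\sum_{I_2}\frac{g_i^2}{\tau_i}\Big)^{2/3}\Big(\frac1m\sum_i\tau_i^2\Big)^{1/3}\le c\,\epsilon^{7/12}.$$

Since $\epsilon^{7/12}\le c\,\phi_{3/2}(\epsilon)$, the bound follows from (4).

*Lower bounds.* Proposition 2 supplies the term $\epsilon^{2/3}$ and settles the case $s\le1$. For $s>1$ and $\delta\le1/2$, equations (6) and (11) give

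$$\rho(\delta)\le c\delta^2+c\int_1^\infty\min(1,t\delta^2)\,t^{-s-1/2}dt\le c\begin{cases}\delta^{2s-1}&s<3/2,\\ \delta^2\log(1/\delta)&s=3/2,\\ \delta^2&s>3/2.\end{cases}$$

In each case $\rho(\delta)=o(\delta)$. When $\delta$ is a small enough multiple of $\phi_s(\epsilon)$, we have $\delta\le\delta_0$ and $c_1\rho(\delta)\le\epsilon$. Proposition 3 then gives $\omega_2(\epsilon)\ge\omega_{\max}(\epsilon)\ge cC_0\phi_s(\epsilon)$. □

### 3.3 Approximation at testing time and the Nyström method

Köhler and Christmann (2022) compare two kernels with $\sup|K'-K|\le\epsilon$, each used for both training and prediction. Predicting with $K'$ changes $h'$ by at most $C_0\epsilon$, so our upper bounds on $\omega_{\max}$ keep their order in that setting.

So do the entrywise lower bounds of Theorems 2 and 3. In the samples of Lemma 2, move the points slightly so that they differ from each other and from the test point. By strong convexity and the continuity of $\Phi$, this changes the solutions arbitrarily little. The vector $\mathbf u$ then extends to a continuous function $u$ that vanishes at the test point and satisfies $u^2\le\epsilon$. The kernel $K'(x,x')=K(x,x')+u(x)u(x')$ realizes the example.

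Thus, for the hinge loss, the square root in their uniform bound cannot be improved in general. When one of the two kernels is a Matérn kernel, its order can be improved exactly when $s\le3/2$.

For the Gaussian kernel, the square root also arises from a Nyström approximation. Fix $C_0\ge4$, take two positive points at a small distance $\delta$, and let $k=K(x_1,x_2)=e^{-\delta^2}$. Sampling the first column gives $\mathbf K'=(1,k)^\top(1,k)$, with $\|\mathbf K'-\mathbf K\|_2=1-k^2\le2\delta^2$. The other column is symmetric. By (2), the dual solutions are

$$\boldsymbol\beta=\frac{(1,1)}{1+k},\qquad\boldsymbol\beta'=(0,k^{-2}).$$

Hence $h'-h=\frac12(\Phi(x_2)-\Phi(x_1))+O(\delta^2)$, and its largest value is of order $\delta$.

## 4 Conclusion

We determined the worst-case effect of kernel approximation on SVM predictions for Matérn kernels, for regularized graph Laplacian kernels, and for Gaussian mixtures in dimension at least three. The bounds are tight in both $C_0$ and $\epsilon$ when $C_0$ is large enough and $\epsilon\le C_0^{-2}$. For normalized spectral error, the exponent is always at least $1/2$ and never exceeds $2/3$, and Matérn kernels realize every value in between.

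Two questions remain open. The first concerns Gaussian mixtures in dimensions one and two that fall outside Theorems 2 and 3. The second is whether Nyström approximations of rough kernels attain the worst case, since our lower bounds for those kernels use adversarial rank-one perturbations.

## A Lemma 3

**Lemma 3.** *Let $1<s<2$. Let $\psi$ be smooth, odd and nondecreasing, with $\psi',\psi'',\psi'''$ bounded, and let $\Lambda=(-d^2/da^2)^{s-1}$. Then every real Schwartz function $g$ on $\mathbb R^d$ satisfies*

$$\int\psi(g)\,(-\Delta)^sg\ge\frac1{2s-1}\int|\nabla g|^{2s}\,(\Lambda\psi')(g).$$

*Proof.* Let $\Psi(a)=\int_0^a\psi$ and $J=\int_0^\infty(1-\cos t)\,t^{1-2s}dt$. The operator $\Lambda$ is given by

$$\Lambda w(a)=\frac1{2J}\int_0^\infty\big[2w(a)-w(a+t)-w(a-t)\big]\,t^{1-2s}dt.\tag{14}$$

Fix a unit vector $\theta$ and write $\partial=\theta\cdot\nabla$. By the convexity of $\Psi$,

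$$\Psi\big(g(x)+t\,\partial g(x)\big)-\Psi\big(g(x+t\theta)\big)\ge\psi\big(g(x+t\theta)\big)\big[g(x)+t\,\partial g(x)-g(x+t\theta)\big].$$

Integrating over $x$ and translating, we obtain

$$\int\big[\Psi(g+t\,\partial g)-\Psi(g)\big]\ge\int\psi(g(x))\big[g(x-t\theta)+t\,\partial g(x-t\theta)-g(x)\big]\,dx.$$

Average this inequality over $\pm t$, and subtract the identity $\frac{t^2}2\int\psi'(g)(\partial g)^2=-\frac{t^2}2\int\psi(g)\,\partial^2g$. The result is

$$\int R(g,t\,\partial g)\ge\int\psi(g)\,S_tg,\tag{15}$$

where $S_t$ has Fourier multiplier $F(t\,\theta\cdot\zeta)$ and

$$F(u)=\cos u+u\sin u-1-\frac{u^2}2,\qquad R(a,u)=\frac{\Psi(a+u)+\Psi(a-u)}2-\Psi(a)-\frac{u^2}2\psi'(a).$$

Both $|F(u)|$ and $|R(a,u)|$ are at most a constant times $\min(u^2,u^4)$. Since $1<s<2$, we may integrate (15) against $t^{-1-2s}dt$ on $(0,\infty)$ and apply Fubini's theorem, using Plancherel's formula on the right-hand side.

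Since $F'(u)=-u(1-\cos u)$, integration by parts gives

$$\int_0^\infty F(tu)\,t^{-1-2s}dt=-\frac J{2s}\,|u|^{2s}.$$

By Taylor's formula,

$$R(a,u)=\frac{u^2}2\int_0^1(1-v)\big[\psi'(a+vu)+\psi'(a-vu)-2\psi'(a)\big]\,dv.$$

Together with (14) and $\int_0^1(1-v)v^{2s-2}dv=\frac1{2s(2s-1)}$, this gives

$$\int_0^\infty R(a,tu)\,t^{-1-2s}dt=-\frac J{2s(2s-1)}\,|u|^{2s}\,\Lambda\psi'(a).$$

Dividing the integrated inequality by $-J/(2s)$ yields

$$\int\psi(g)\,(-\partial^2)^sg\ge\frac1{2s-1}\int|\partial g|^{2s}\,(\Lambda\psi')(g).$$

It remains to average over $\theta$. For every vector $z$, the mean of $|\theta\cdot z|^{2s}$ is a fixed multiple of $|z|^{2s}$, and that multiple is the same on both sides. □

## References

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97(2):351–360, 1991.

A. Christmann, D. Xiang, and D.-X. Zhou. Total stability of kernel methods. *Neurocomputing*, 289, 2018. arXiv:1709.07625.

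A. Cialdea and V. Maz'ya. *Semi-bounded Differential Operators, Contractive Semigroups and Beyond*. Birkhäuser, 2014.

C. Cortes, M. Mohri, and A. Talwalkar. On the impact of kernel approximation on learning accuracy. In *Conference on Artificial Intelligence and Statistics*, 2010.

S. Govender and I. Sinayskiy. The cross-kernel margin: a robustness measure for quantum kernel methods. arXiv:2601.23084, 2026.

H. Köhler and A. Christmann. Total stability of SVMs and localized SVMs. *Journal of Machine Learning Research*, 23, 2022. arXiv:2101.12678.

A. Miroszewski. Adaptive measurement allocation for learning kernelized SVMs under noisy observations. arXiv:2605.22275, 2026.

R. Musina and A. I. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

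I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

D. W. Stroock. *An Introduction to the Theory of Large Deviations*. Springer, 1984.

D. J. Sutherland and J. Schneider. On the error of random Fourier features. In *Conference on Uncertainty in Artificial Intelligence*, 2015.

N. Th. Varopoulos. Hardy–Littlewood theory for semigroups. *Journal of Functional Analysis*, 63(2):240–260, 1985.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, 2000.
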